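# Online Linear Discriminant Analysis Can Converge to Spurious Solutions from Arbitrarily Small Random Initial Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matrix flow of online LDA has stable spurious solutions. A start near the origin was proposed as a remedy, and it is known to work for one feature. For every number $L\ge2$ of features, we construct a fixed pair of covariance matrices for which the flow converges to a spurious solution with probability tending to one as the random initial value shrinks. This pair is ill-conditioned and has one tuned parameter. On an open set of pairs, we also prove a power-law lower bound on the probability of losing $\lfloor L/2\rfloor$ features. For the members of this set with equidistant class means, the bound is a positive constant.

## 1 Introduction

Online linear discriminant analysis (LDA) can be performed without storing covariance matrices [1][2]. Hiraoka et al. [1] classified the fixed points of the underlying flow and found stable ones at which some features carry no class information. They suggested choosing the initial value near the origin. They proved that this scheme excludes spurious solutions for one feature, and it succeeded in all 303 of their trials with two features.

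Later work on related flows also favors the scheme. When the within-class covariance is the identity, the potential is that of Xu's learning rule [3] and of orbital minimization [4][5]. It has no spurious local optimum for a definite matrix [6], but the between-class covariance of LDA is usually singular. In low-rank factorization, small initial values lead to recovery under restricted isometry conditions [7]. Li, Luo and Lyu [8] showed, under assumptions, that such flows add one rank at a time. Their counterexample to nuclear norm minimization concerns which global optimum is selected. Counterexamples such as those of [9] exhibit spurious optima without showing that they are reached.

We show that the guarantee of [1] extends to no $L\ge2$, even if it is weakened to hold with high probability for infinitesimal initial values. In our example the flow first learns a correct feature, and the arrival of the next feature then destroys it permanently. As in the theorems of [1], we study the deterministic flow and not its stochastic discretization.

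## 2 Matrix Dynamics for Online LDA

Let $B\succeq0$ and $W\succ0$ be the $N\times N$ between-class and within-class covariances. For an $N\times L$ matrix $A$, put $J_B=A^TBA$ and $J_W=A^TWA$. The potential and the flow of [1] are

$$\phi(A)=\mathrm{Tr}\left[J_B\left(I-\tfrac12J_W\right)\right],\tag{1}$$

$$A'=\tfrac12\nabla\phi=BA-\tfrac12BAJ_W-\tfrac12WAJ_B .\tag{2}$$

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. Solutions exist for all positive times because $|A|'\le\|B\||A|$. They satisfy $\phi'=2|A'|^2$. The flow commutes with $A\mapsto AR$ for orthogonal $R$, which we call a rotation of the columns.

Equation (2) can be written as $A'=G(AA^T)A$, where

$$G(P)=B-H(P),\qquad H(P)=\tfrac12(BPW+WPB).$$

On symmetric matrices, $H$ is a positive semidefinite operator of norm at most $\|B\|\|W\|$. With $E=AA^T-W^{-1}$,

$$G(AA^T)=-H(E),\qquad 2\phi=\mathrm{Tr}(BW^{-1})-\langle H(E),E\rangle.\tag{3}$$

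Let $\lambda_1\ge\lambda_2\ge\cdots$ be the generalized eigenvalues, with $W$-orthonormal eigenvectors $Bp_i=\lambda_iWp_i$. Our theorems have $\operatorname{rank}B=L$, the usual case for $L+1$ classes. Up to rotation, the *true solution* is $(p_1,\dots,p_L)$. A *spurious solution of rank* $K<L$ is, up to rotation,

$$(p_1,\dots,p_K,U),\qquad BU=0,\quad U^TWU\succ2I.\tag{4}$$

These are the stable fixed points of [1, Theorem 3]. Let $\Omega_K$ be the set of initial values from which (2) converges to a point of the form (4).

For $L=1$, the region $A^TWA<2$ is forward invariant [1, Theorem 4] and contains no spurious solution.

## 3 Spurious Solutions Reached from Small Initial Values

**Theorem 1** *For every $L\ge2$ there is a pair $(B,W)$ with $N=L+2$ and $\operatorname{rank}B=L$ that has the following property. Whenever $\operatorname{rank}(B\Xi)=L$, we have $\epsilon\Xi\in\Omega_{L-1}$ for all sufficiently small $\epsilon>0$. In particular, if $\Xi$ is a random matrix with a density, then*

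$$\lim_{\epsilon\to0}\Pr[\epsilon\Xi\in\Omega_{L-1}]=1.$$

The pair in Theorem 1 is tuned. The next bound survives perturbation.

**Theorem 2** *Let $L\ge2$ and $N=L+2\lfloor L/2\rfloor$. Among the pairs with $\operatorname{rank}B=L$ there is a relatively open set, containing a pair whose $B$ is an orthogonal projection, on which the following holds. Let $\mu_1\ge\dots\ge\mu_L$ be the positive ordinary eigenvalues of $B$. Let $\Xi$ have a density bounded away from zero on the unit ball. Then there is $c>0$ such that, for all small $\epsilon$,*

$$\Pr[\epsilon\Xi\in\Omega_{\lceil L/2\rceil}]\ge c\,\epsilon^\gamma,\qquad\gamma=L\sum_{i=1}^L\Big(\frac{\mu_i}{\mu_L}-1\Big).$$

On this open set, no neighborhood of the origin is safe. The exponent $\gamma$ vanishes when $B$ is a multiple of a projection, that is, when $L+1$ equally weighted class means are equidistant. It is arbitrarily small nearby.

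The lost feature can be essential for classification.

**Corollary 1** *For every $\delta>0$ there are three equally likely Gaussian classes in $\mathbb R^4$ for which the conclusion of Theorem 1 holds with $L=2$, the true features give error below $\delta$, and every classifier based on the spurious features has error at least $1/3$.*

The second scheme of [1], relaxation of $B$, repairs the failure only slowly when the relaxation is small.

**Corollary 2** *Fix an initial value in $\Omega_{L-1}$ for the pair of Theorem 1, and a neighborhood of its spurious limit. There are $T,c>0$ such that, for all small $\epsilon_B>0$, the solution with $B+\epsilon_BI$ or $B+\epsilon_BW$ in place of $B$ lies in that neighborhood for $T\le t\le c/\epsilon_B$.*

## 4 General Estimates

### 4.1 Comparison with an approximate solution

**Lemma 1** *Let $A$ solve (2), let $\bar A$ be locally Lipschitz, and put $\bar G=G(\bar A\bar A^T)$ and $\Delta=A-\bar A$. Then, almost everywhere,*

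$$|\Delta|'\le\left(\lambda_{\max}(\bar G)+\tfrac18\|B\|\|W\||\Delta|^2\right)|\Delta|+|\bar G\bar A-\bar A'|.$$

*Proof.* Put $E=AA^T-\bar A\bar A^T=A\Delta^T+\Delta A^T-\Delta\Delta^T$. Then $\Delta'=\bar G\Delta-H(E)A+(\bar G\bar A-\bar A')$. Completing the square gives

$$\langle H(E)A,\Delta\rangle=\tfrac12\langle H(E),E+\Delta\Delta^T\rangle\ge-\tfrac18\langle H(\Delta\Delta^T),\Delta\Delta^T\rangle\ge-\tfrac18\|B\|\|W\||\Delta|^4.\qquad\square$$

### 4.2 Leaving the origin

The next lemma is the standard Lyapunov–Perron construction. A related description of the exit from the origin appears in [8]. Put $\sigma=9/10$.

**Lemma 2** *Consider $A'=BA+F(A)$, where $F$ is a homogeneous cubic and the nonzero eigenvalues of $B\succeq0$ lie in $(\sigma,2\sigma)$. On small matrices $Z$ with columns in the range of $B$, there is a smooth map $\Psi(Z)=Z+O(|Z|^3)$ such that $\Psi(e^{Bt}Z)$ is a solution. At fixed rank of $B$, it depends continuously on $(B,F)$, with locally uniform bounds.*

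*For (2), $\Psi$ extends to all such $Z$. If $A(t_0)=e^{Bt_0}Z+Z_0$ with $BZ_0=0$ and $|Z_0|\le e^{\sigma t_0}$, then, uniformly for bounded $Z$,*

$$A(0)=\Psi(Z)+O(e^{\sigma t_0})\qquad(t_0\to-\infty).\tag{5}$$

*Proof.* Use the norm $\|A\|_*=\sup_{t\le0}e^{-\sigma t}|A(t)|$ in the equation

$$A_Z(t)=e^{Bt}Z+\int_{-\infty}^te^{B(t-s)}F(A_Z(s))\,ds.$$

The integral is bounded by $C\|A_Z\|_*^3e^{3\sigma t}$. For small $Z$ the right side is therefore a contraction on a small ball, smooth in $Z$ and continuous in the parameters. Put $\Psi(Z)=A_Z(0)$. Uniqueness gives $A_Z(t)=\Psi(e^{Bt}Z)$, and flowing forward extends $\Psi$.

The difference $E=A-A_Z$ satisfies

$$E(t)=Z_0-\int_{-\infty}^{t_0}e^{B(t-s)}F(A_Z)\,ds+\int_{t_0}^te^{B(t-s)}\big(F(A)-F(A_Z)\big)\,ds.$$

For $t\le0$, as long as $|E|\le4e^{\sigma t_0}$, both solutions are $O(e^{\sigma s})$. The two integrals are then at most $Ce^{2\sigma t}e^{\sigma t_0}$ and $Ce^{2\sigma t}\sup|E|$, since $\|B\|<2\sigma$. For a large fixed $T$, this keeps $|E|\le3e^{\sigma t_0}$ on $[t_0,-T]$. Lipschitz dependence on $[-T,0]$ gives (5). $\square$

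### 4.3 Robustness of spurious solutions

**Lemma 3** *Let $\operatorname{rank}B=L$, $1\le K<L$ and $\lambda_K>\lambda_{K+1}$. Put $D=\frac12\sum_{i\le K}\lambda_i-\phi$. Near a spurious solution of rank $K$, the function $D$ is nonnegative, vanishes only at such solutions, and satisfies*

$$cD\le|\nabla\phi|^2\le CD.\tag{6}$$

*Moreover, $A(0)\in\Omega_K$ is an open condition on $(A(0),B,W)$ among such pairs.*

*Proof.* A linear change of coordinates, locally continuous in $(B,W)$, brings $W$ to $I$ and $B$ to $C_1\oplus C_2\oplus0$. Here $C_1$ carries the $K$ largest eigenvalues and $C_2\succ0$. In terms of the corresponding row blocks $X_1,X_2,X_3$, the spurious solutions locally form the manifold

$$X_1X_1^T=I,\qquad X_2=0,\qquad X_3X_1^T=0.$$

Expand (3) around one of its points, with $X_1=(I+S,\,T)$, $X_2=(Y_1,Y_2)$ and $X_3=(V_1,\,U+V_2)$. Up to terms of third order,

$$\begin{aligned}2D={}&|C_1^{1/2}(S+S^T)|^2+|(V_1+UT^T)C_1^{1/2}|^2\\&+\big(|Y_1C_1^{1/2}|^2-|C_2^{1/2}Y_1|^2\big)+\big(|C_2^{1/2}Y_2U^T|^2-2|C_2^{1/2}Y_2|^2\big).\end{aligned}$$

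By the eigenvalue gap and $U^TU\succ2I$, this form is positive definite in $(S+S^T,Y_1,Y_2,V_1+UT^T)$. These are the differentials of the defining equations. Hence $D$ and $|\nabla\phi|^2$ are both comparable to the squared distance from the manifold, uniformly for nearby pairs. This proves (6).

Since $D'=-2|A'|^2$, we obtain $|A'|\le-C(\sqrt D)'$. This is Łojasiewicz's length argument: a solution that comes close enough has remaining length at most $C\sqrt D$, so it converges to the manifold. Continuous dependence on a finite time interval now gives openness. $\square$

## 5 A Four-Dimensional Example

### 5.1 The covariance matrices

Let $h>0$ be small, $\beta\in\{1,3/2\}$ and $\tau\in[0,1]$. Put

$$w=100,\qquad k=h^{-2},\qquad\nu=h^3,\qquad\lambda=\beta/k^2=\beta h^4.$$

Denote the four rows of $A$ by $z,\ y,\ v,\ x/k$, and put

$$a=y-z+\tau\nu x,\qquad b=v-z-x,\qquad r=x+w\tau\nu a-\nu b.$$

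Define $B=\mathrm{diag}(1,0,0,\beta)$ and $W\succ0$ by

$$J_B=z^Tz+\lambda x^Tx,\qquad J_W=z^Tz+x^Tx+w\,a^Ta+\nu\,b^Tb.\tag{7}$$

The rows of $WA$ are $z-wa-\nu b,\ wa,\ \nu b,\ kr$. Thus (2) becomes

$$\begin{aligned}z'&=z(I-\tfrac12J_W)-\tfrac12(z-wa-\nu b)J_B,&y'&=-\tfrac w2\,aJ_B,\\x'&=\beta x(I-\tfrac12J_W)-\tfrac{k^2}2\,rJ_B,&v'&=-\tfrac\nu2\,bJ_B.\end{aligned}\tag{8}$$

We also record that

$$r=\kappa x+\nu\ell,\qquad\kappa=1+\nu+w\tau^2\nu^2,\qquad\ell=w\tau(y-z)-(v-z).\tag{9}$$

The positive generalized eigenvalues are $1$ and $\lambda$. With the standard basis $e_1,\dots,e_4$,

$$p_1=(1,1,1,0)^T,\qquad p_2=(0,-\tau\nu,1,1/k)^T,\qquad G(p_2p_2^T)=e_1e_1^T.$$

In this section, constants are independent of $h$ and $\tau$ unless written $C_h$.

The mechanism is as follows. The first column learns $p_2$, which has a component $v$ in $\ker B$. The row $z$ then grows in the second column, and $v$ slowly turns its direction. The row $y$ moves almost exactly parallel to $z$, so the turn leaves it with a component perpendicular to $z$. This component has squared $W$-norm above 2, and it extinguishes $p_2$.

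### 5.2 Learning the weaker feature first

Let $\Gamma(t)=\Psi(e^{\beta t}e_4/k)$ be the one-column solution that leaves the origin along $e_4$. For a row $d=(d_1,d_2)$, put

$$\Delta_d(t)=\partial_\eta\big|_{\eta=0}\Psi\big(e^{Bt}[(e_4/k,\,0)+\eta e_1d]\big).$$

This solves the linearization of (2) along $(\Gamma,0)$, and $\Delta_d(t)=e^t(e_1d+o(1))$ as $t\to-\infty$.

**Lemma 4** *For every small $h$ there is $\tau\in[0,1]$ such that $\Gamma(t)\to p_2$ exponentially as $t\to\infty$. For this $\tau$ and any $d$ with $d_2>0$, there is $c_d>0$ such that $e^{-t}\Delta_d(t)\to(0,\,c_de_1)$.*

*Proof. Choice of $\tau$.* We use a shooting argument of Ważewski type. For one column, substitute $z=\lambda\nu\zeta$ and $y=\nu\hat y$. Put $\alpha=a/\nu=\hat y-\lambda\zeta+\tau x$ and $j=x^2+\lambda\nu^2\zeta^2$. Then

$$\begin{aligned}\zeta'&=\zeta(1-\tfrac12J_W)+\tfrac12(w\alpha+b-\lambda\zeta)j,&\hat y'&=-\tfrac12\lambda w\alpha j,\\x'&=\beta x(1-\tfrac12J_W)-\tfrac12\beta rj,&v'&=-\tfrac12\lambda\nu bj.\end{aligned}$$

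The linear part is $B$, and the cubic part is polynomial in $(h,\tau)$. So Lemma 2 applies uniformly, including at $h=0$. At $h=0$ the orbit has $\hat y=v=0$ and

$$x'=\beta x(1-x^2),\qquad\zeta'=\zeta(1-x^2/2)+(w\tau-1)x^3/2.$$

Thus $x$ increases from 0 to 1, and $\zeta=(w\tau-1)\zeta_0(t)$ with $\zeta_0(t)\to+\infty$.

Let $T_1$ be the time at which this $x$ equals $0.95$. Fix $M>\max(1000,\,w\zeta_0(T_1))$ and consider the box

$$|x-1|\le0.1,\qquad|\hat y|\le2,\qquad|v|\le2,\qquad|\zeta|\le M.$$

For small $h$ and every $\tau$, the orbit is in its interior at time $T_1$. The vector field points strictly inward on the faces for $x$, $\hat y$ and $v$. It points strictly outward on $\zeta=\pm M$, since the first term of $\zeta'$ has size at least $M/3$ and the second at most 200.

The values of $\tau$ for which the orbit exits through $\zeta=-M$, and those for which it exits through $\zeta=M$, therefore form disjoint relatively open sets. For small $h$ they contain 0 and 1, respectively. By connectedness, some $\tau$ gives an orbit that stays in the box.

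The limit points of this orbit are fixed points. The one-column fixed points with $J_B\ne0$ are $\pm p_1$ and $\pm p_2$, and only $p_2$ lies in the box. The Jacobian there is

$$\tfrac12(B-\lambda W)-2\lambda Wp_2p_2^TW\preceq\tfrac12e_1e_1^T.\tag{10}$$

It is symmetric and nonsingular, so the convergence is exponential. By the box and Lemma 2, for all $t\in\mathbb R$,

$$0<x\le C,\qquad|\zeta|+|\hat y|+|v|\le Cx.\tag{11}$$

*The linearization.* The two columns of $\Delta_d$ decouple. By (10), the first is $o(e^t)$ as $t\to\infty$. The second solves $u'=Gu$ with $G=G(\Gamma\Gamma^T)$. Since $G\to e_1e_1^T$ exponentially, $e^{-t}u$ is bounded and its last three entries tend to zero. It remains to show that its first entry has a positive limit.

The vector $\Gamma$ also solves this linear equation. Put $\tilde u=u-(u_4/\Gamma_4)\Gamma$. Then $\tilde u_4=0$ and

$$\tilde u'=G\tilde u-\frac{(G\tilde u)_4}{\Gamma_4}\Gamma,\qquad G\tilde u=e_1\tilde u_1-\tfrac12\big[(W\Gamma\cdot\tilde u)B\Gamma+z\tilde u_1W\Gamma\big].$$

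By (11), the first three entries of $W\Gamma$ are $O(\nu)$, and $k^2z/x=\beta\nu\zeta/x=O(\nu)$. Hence

$$\frac{(G\tilde u)_4}{\Gamma_4}=-\tfrac12\Big[\beta\,W\Gamma\cdot\tilde u+\frac{k^2z}{x}\,r\tilde u_1\Big]=O(\nu|\tilde u|).$$

So $\tilde u'=(e_1e_1^T+O(\nu))\tilde u$ on $\mathbb R^3$, for all times. The cone $\tilde u_1\ge|(\tilde u_2,\tilde u_3)|$ is therefore invariant, and it contains $\tilde u$ near $t=-\infty$.

Each $O(\nu)$ term contains a factor $z$, $a$ or $b$, so it decays exponentially as $t\to\infty$. Within the cone, $(\log\tilde u_1)'-1$ is thus integrable at $+\infty$, and $e^{-t}\tilde u_1$ has a positive limit. Finally, $u_1-\tilde u_1=u_4z/\Gamma_4=o(e^t)$. $\square$

### 5.3 Losing the weaker feature

Let $\mathcal K_\delta$ be the compact set of $4\times2$ matrices for which $z$ and $y$ are within $\delta$ of $(0,1)$, and $v$ and $x$ are within $\delta$ of $(1,0)$.

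**Lemma 5** *There is $\delta>0$ such that $\mathcal K_\delta\subset\Omega_1$ for all small $h$ and all $\tau\in[0,1]$.*

*Proof.* A large constant $\Theta$ will be fixed at the end. The symbol $o(1)$ refers to $(\delta,h)\to0$ with $\Theta$ fixed, uniformly in $\tau$ and in the initial value. The constants $c,C$ do not depend on $\Theta$.

*Step 1: a priori bounds.* Put

$$f=1-|z|^2,\qquad g=a\cdot z,\qquad m=b\cdot z,\qquad\rho=r\cdot z=x\cdot z+w\tau\nu g-\nu m.$$

By (7), the function $D=\frac12-\phi$ equals

$$\begin{aligned}D&=\tfrac12(f^2+wg^2+\nu m^2)+D_x,\\2D_x&=(1+\lambda)(x\cdot z)^2+\lambda\big[|x|^4-2|x|^2+w(a\cdot x)^2+\nu(b\cdot x)^2\big].\end{aligned}\tag{12}$$

It starts at $o(1)$ and decreases, and $2D_x\ge(x\cdot z)^2-\lambda$. Hence

$$f,\ g,\ x\cdot z=o(1)\ \text{ for all }t\ge0,\qquad\int_0^\infty|A'|^2dt=o(1).\tag{13}$$

Let $t_*$ be the first time at which $|y|$ or $|v|$ reaches 10. Before $t_*$, (8) gives $|\ell'|\le C(1+|x|^3)$. Use (9), $rJ_Br^T\ge0$ and $xJ_Wx^T\ge|x|^4$ to get

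$$r\cdot r'\le-\tfrac12|x|^4+C(1+|x|^3)+C\nu|x|^4.$$

Since $r=\kappa x+O(\nu)$, it follows that $|x|\le C$ before $t_*$. There, (8) reads

$$\begin{aligned}z'&=fz-\tfrac w2g(y-2z)-\tfrac\nu2m(v-2z)-\tfrac12\rho x+O(\lambda),\\y'&=-\tfrac w2gz+O(\lambda),\qquad v'=-\tfrac\nu2mz+O(\lambda),\qquad x'/k=-\tfrac k2\rho z+O(1/k).\end{aligned}\tag{14}$$

In particular, $|\rho|\le C(|A'|/k+\lambda)$ and $|f|+|g|\le C(|A'|+\nu)$.

Let $\mathcal I=[0,\min(t_*,\Theta/\nu)]$. Since $k^{-1}\nu^{-1/2}=h^{1/2}$ and $\lambda/\nu=\beta h$, (13) and the Cauchy–Schwarz inequality give

$$\int_{\mathcal I}(f^2+g^2+|\rho|+\lambda)\,dt=o(1).\tag{15}$$

*Step 2: the slow turn.* Let $n=z/|z|$, and let $n^\perp$ be the continuous unit normal that starts near $(1,0)$. Write $n'=\theta'n^\perp$, and use subscripts $\parallel,\perp$ for components in this frame. The sign $\simeq$ means that the difference has $L^1(\mathcal I)$-norm $o(1)$.

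We have $m=v_\parallel-1+o(1)$ and $y_\parallel-1=O(|f|+|g|+\nu)$. Put $F_y=-wg/2$ and $F_v=\nu(1-v_\parallel)/2$. By (14) and (15),

$$\theta'\simeq F_yy_\perp+F_vv_\perp,\qquad y_\parallel'\simeq F_y+\theta'y_\perp,\qquad(y_\parallel-1)\theta'\simeq0.$$

Eliminate $F_y$. For $X=(y_\perp,v_\parallel,v_\perp)$ we obtain

$$X'\simeq\frac{y_\perp y_\parallel'+F_vv_\perp}{1+y_\perp^2}\,(-1,\ v_\perp,\ -v_\parallel)+F_v\,(0,1,0).\tag{16}$$

The term containing $y_\parallel'$ has the form $V(X)(y_\parallel-1)'$ with $V$ smooth. Integrate it by parts, using $|X'|\le C(|g|+|\rho|+\nu)$, (13) and (15). Its integral over any initial segment of $\mathcal I$ is $o(1)$, uniformly in the segment.

Apply Gronwall's inequality in the slow time $s=\nu t$. It shows that $X$ is uniformly within $o(1)$ of the solution, starting at $(0,0,1)$, of

$$\frac{dv_\parallel}{ds}=\frac{1-v_\parallel}2\Big(1+\frac{v_\perp^2}{1+y_\perp^2}\Big),\qquad\frac{dy_\perp}{dv_\parallel}=\frac{-v_\perp}{1+y_\perp^2+v_\perp^2},\qquad\frac{dv_\perp}{dv_\parallel}=\frac{-v_\parallel v_\perp}{1+y_\perp^2+v_\perp^2}.$$

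In this limit system, $v_\parallel$ increases and $0<1-v_\parallel\le e^{-s/2}$. The third equation gives $e^{-1/2}\le v_\perp\le1$. The second gives first $|y_\perp|\le1/2$, and then

$$|y_\perp(\infty)|\ge e^{-1/2}/2.25>0.26.$$

Consequently $t_*>\Theta/\nu$. Note that $a_\perp=y_\perp+O(\nu)$. If $\Theta$ is large, the actual solution therefore satisfies, for $\nu t\in[\Theta-1,\Theta]$,

$$|y|,|v|\le2,\qquad|a_\perp|\ge\tfrac14,\qquad m^2\le e^{1-\Theta}+o(1).$$

This window has length $1/\nu$. By (13), it contains a time $t_1$ with $|A'|^2=o(\nu)$. At that time $f^2$, $g^2$ and $D_x$ are $o(\nu)$, so

$$D(t_1)\le\nu e^{1-\Theta}.\tag{17}$$

*Step 3: trapping.* Suppose that $t<t_*$ and $|a_\perp|\ge1/5$. Then $wa_\perp^2\ge4$, so $w(a\cdot x)^2\ge3x_\perp^2-Cx_\parallel^2$. By (12),

$$D_x\ge\tfrac14\big[(x\cdot z)^2+\lambda|x|^2\big].$$

Consider the variation $\dot A$ given by

$$\dot z=-fz,\qquad\dot y=(g-f)z,\qquad\dot v=(m-f)z,\qquad\dot x=x.$$

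The fourth row of $\dot A$ is $x/k$, so $|\dot A|\le C\sqrt{D/\nu}$. We have $\dot a=gz+\tau\nu x$ and $\dot b=mz-x$. Differentiating (12) in this direction gives

$$\dot D=(2f^2+wg^2+\nu m^2)|z|^2+2D_x+\lambda|x|^4+O\big((|f|+\sqrt\nu)D\big)\ge D.$$

Thus $|A'|\ge c\sqrt{\nu D}$.

As in Lemma 3, the length travelled after $t_1$ under these suppositions is at most $C\sqrt{D(t_1)/\nu}$. By (17), this is at most $Ce^{-\Theta/2}$. Fix $\Theta$ so large that such a displacement can neither bring $|y|$ or $|v|$ from 2 to 10, nor bring $|a_\perp|$ from $1/4$ to $1/5$. The suppositions then hold forever, and $A$ converges to a point with $D=0$.

At that point $x=0$ and $f=g=m=0$. In the frame $(n,n^\perp)$ it equals $(p_1,u)$, with $Bu=0$ and $u^TWu\ge wa_\perp^2\ge4$. $\square$

### 5.4 Arrival of the stronger feature

Fix $\mathcal K=\mathcal K_\delta$ from Lemma 5, and take $\tau$ from Lemma 4. We now connect the two stages.

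**Lemma 6** *For every sufficiently small fixed $h$, the following holds. Let $d_2>0$, and let a family of solutions satisfy*

$$A(0)=(\Gamma(0),0)+\eta\Delta_d(0)+o(\eta)\qquad(\eta\downarrow0).\tag{18}$$

*Then, for small $\eta$, the solution lies in $\mathcal K$ at a time $\log(1/\eta)+O_{h,d}(1)$.*

*Proof.* Consider the one-column flow in the plane for the quadratic forms $z^2$ and $z^2+w(y-z)^2$. Let $(\bar z(s),\bar y(s))$ be its solution that is asymptotic to $(e^s,0)$ as $s\to-\infty$. It is bounded by [1, Theorem 4], and it keeps $\bar z>0$ and $\phi>0$. So it converges to $(1,1)$. Fix $S\ge0$, independent of $h$, at which it is within $\delta/2$ of $(1,1)$. Below, $s\le S$ and constants may depend on $S$.

Let $x^\sharp(s)$ be the value of $x$ for which $r=0$ at $(z,y,v)=(\bar z,\bar y,0)$. By (9), $x^\sharp$ and its derivative are $O(\nu e^s)$. Put

$$\chi(s)=\min(1,e^s/\nu),\qquad\xi(s)=(\bar z,\ \bar y,\ 0,\ \chi x^\sharp/k)^T.$$

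The vector $B\xi$ and the first three entries of $W\xi$ differ from their planar counterparts, padded with zeros, by $O(\nu e^s)$. The fourth entry of $W\xi$ is $O(k\nu e^s)=O(e^s)$, and it vanishes when $e^s\ge\nu$. Therefore

$$G(p_2p_2^T+\xi\xi^T)=G_0(s)+O(\nu\chi e^s).$$

Here $G_0=e_1e_1^T+O(e^{2s})$ is the matrix $G$ of the planar solution, padded with zeros. Also $G_0p_2=O(\nu e^{2s})=O(\nu\chi e^s)$ and $G_0\xi-\xi'=O(\nu\chi e^s)$.

Set $s=t+\log(c_d\eta)$, $\bar A(t)=(\Gamma(t),\xi(s))$ and $\vartheta(t)=|\Gamma(t)-p_2|$. Since $\Gamma$ is an exact solution and $G$ is affine, the preceding estimates give

$$|\bar G\bar A-\bar A'|\le(C\nu\chi+C_h\vartheta)e^s,\qquad\lambda_{\max}(\bar G)\le1+Ce^{2s}+C_h\vartheta.$$

Put $\psi=e^{-s}|A-\bar A|$. Since $\|B\|\|W\|\le Ck^2$, Lemma 1 shows that, as long as $\psi\le1/k$,

$$\psi'\le(Ce^{2s}+C_h\vartheta)\psi+C\nu\chi+C_h\vartheta.\tag{19}$$

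By Lemma 4, we can choose $T$ such that

$$C_h\int_T^\infty\vartheta\,dt\le\nu,\qquad\big|c_d^{-1}e^{-T}\Delta_d(T)-(0,e_1)\big|\le\nu/2.$$

Smooth dependence on initial values and (18) give $\psi(T)\le\nu$ for small $\eta$. Moreover, $\int_{-\infty}^S\chi\,ds\le C\log(1/\nu)$. So (19) yields

$$\psi\le C\nu\log(1/\nu)=O\big(h\log(1/h)\big)/k.$$

For small $h$ this is below $1/k$, and the estimate persists until $s=S$. At that time all of $z,y,v,x$ differ from their values for $\bar A$ by $O(h\log(1/h))$. As $\eta\to0$, the value of $\bar A$ there tends to $(p_2,\xi(S))$. Hence $A\in\mathcal K$. $\square$

From now on $h$ is fixed so that Lemmas 4–6 hold.

## 6 Proofs of the Main Results

### 6.1 Theorem 1 for two features

Take $\beta=3/2$. We prove a slightly stronger claim, which is needed in Section 6.2.

*Let $\Xi_\epsilon\to\Xi$ with $\operatorname{rank}(B\Xi)=2$, and let $0\le s_\epsilon\le\frac14\log(1/\epsilon)$. For small $\epsilon$, the solution starting at $\epsilon e^{Bs_\epsilon}\Xi_\epsilon$ enters $\mathcal K$, up to rotation, within time $2\log(1/\epsilon)$.*

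Rotate the columns so that the fourth row of $\Xi_\epsilon$ is $(m_\epsilon,0)$, where $m_\epsilon$ has a positive limit. We can arrange that its first row $d_\epsilon$ tends to some $d$ with $d_2>0$. Define $t_0$ and $\eta$ by

$$e^{\beta t_0}=k\epsilon m_\epsilon,\qquad\eta=\epsilon e^{-t_0}\asymp\epsilon^{1/3}.$$

The initial value is then

$$e^{B(t_0+s_\epsilon)}\big[(e_4/k,0)+\eta e_1d_\epsilon\big]+Z_0,\qquad BZ_0=0,\quad|Z_0|=O(\epsilon).$$

Start the clock at $t_0+s_\epsilon$. The error in (5) is $O(\epsilon^{\sigma(2/3-1/4)})=O(\epsilon^{3/8})=o(\eta)$, so (18) holds. By Lemma 6, the solution enters $\mathcal K$ after a time at most $-t_0+\log(1/\eta)+O(1)=\log(1/\epsilon)+O(1)$. This proves the claim.

With $s_\epsilon=0$, Lemma 5 gives $\epsilon\Xi\in\Omega_1$. The rank condition holds almost everywhere, so the statement about probability follows by dominated convergence. $\square$

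### 6.2 Theorem 1 for more features

Denote the pair of Section 6.1 by $(B_1,W_1)$. Put

$$B=B_1\oplus\Lambda I_{L-2},\qquad W=W_1\oplus I_{L-2},$$

where $\Lambda>8$ will be chosen independently of $\Xi$. We show that the added features are learned first and leave two columns for the example.

Let $A_1,A_2$ be the row blocks of $A$, and put $t_a=\frac14\log(1/\epsilon)$. The cubic terms of (2) do not increase $|A_1|$. Hence, on $[0,t_a]$,

$$|A_1(t)|\le\epsilon|\Xi|e^{3t/2}=O(\epsilon^{5/8}).$$

Put $Q=A_2A_2^T$, $X=A_1A_2^T$ and $E=\frac12A_1^T(B_1+\Lambda W_1)A_1$. Then

$$A_2'=\Lambda(I-Q)A_2-A_2E,\qquad Q'=2\Lambda Q(I-Q)-2A_2EA_2^T.$$

The rank condition gives $Q(0)\succeq c\epsilon^2I$, and we have $0\preceq A_2EA_2^T\preceq o(1)Q$. Since $\Lambda>8$, comparison of the extreme eigenvalues with the logistic equation gives $Q=I+o(1)$ on $[t_a/2,t_a]$. On that interval, the equation $(AA^T)'=GAA^T+AA^TG$ gives

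$$X'=\tfrac12(B_1-\Lambda W_1)X+o(|X|),\qquad(I-Q)'=-2\Lambda Q(I-Q)+O(|X|^2).$$

Thus, for any prescribed $p>0$, a large enough $\Lambda$, depending only on $p$ and $W_1$, ensures

$$|X(t_a)|+|I-Q(t_a)|=O(\epsilon^p).$$

Let the two columns of $V_0$ be an orthonormal basis of $\ker A_2(0)$. Solve $V'=EV$ with $V(0)=V_0$. Then $A_2V\equiv0$ and $V=V_0+O(\epsilon^{5/4})$. Moreover,

$$(A_1V)'=B_1A_1V+O(|A_1|^3),\qquad\int_0^{t_a}|A_1|^3dt=O(\epsilon^{15/8}).$$

Orthonormalize $V(t_a)$ and complete it by $A_2^TQ^{-1/2}$ to an orthogonal matrix. After this rotation of the columns,

$$A(t_a)=\hat A\oplus I+O(\epsilon^p),\qquad\hat A=\epsilon e^{B_1t_a}\big(\Xi_1V_0+o(1)\big).$$

Here $\Xi_1$ is the upper block of $\Xi$, and the rank condition gives $\operatorname{rank}(B_1\Xi_1V_0)=2$. By Section 6.1, the four-dimensional solution $\hat A(t)$ starting at $\hat A$ enters $\mathcal K$, up to rotation, within time $2\log(1/\epsilon)$.

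The matrix $\bar A=\hat A(t)\oplus I$ is an exact solution of (2). Its matrix $\bar G$ is that of $\hat A(t)$, padded with zeros. Since $\phi(\hat A(t))\ge0$, (3) gives

$$\lambda_{\max}(\bar G)\le C_0:=\big(\|B_1\|\|W_1\|\,\mathrm{Tr}(B_1W_1^{-1})\big)^{1/2}.$$

This constant does not depend on $\Lambda$ or $\Xi$. Choose $p=2C_0+3$. By Lemma 1, $|A-\bar A|=O(\epsilon^{p-2(C_0+1)})=O(\epsilon)$ up to the entrance time.

The positive generalized eigenvalues are $\Lambda,\dots,\Lambda,1,\lambda$. By Lemma 5, the compact set $\mathcal K\oplus I$ lies in $\Omega_{L-1}$, which is open by Lemma 3. So $\epsilon\Xi\in\Omega_{L-1}$ for small $\epsilon$. $\square$

### 6.3 Theorem 2

Take $\beta=1$, so that the matrix $B$ of (7) is a projection. The matrices $\Psi((e_4/k,\ \eta e_1))$ satisfy (18) with $d=(0,1)$. By Lemmas 5 and 6, one of them lies in $\Omega_1$.

Form the direct sum of $\lfloor L/2\rfloor$ copies of this example. If $L$ is odd, add the scalar problem $B=W=1$. With $K=\lceil L/2\rceil$, the sum has $\lambda_K=1>\lambda_{K+1}=\lambda$. Some block diagonal $Z$ satisfies $\Psi(Z)\in\Omega_K$.

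By Lemmas 2 and 3, every nearby pair with $\operatorname{rank}B=L$ has a closed ball $\mathcal O$ of positive radius, in the domain of its $\Psi$, with $\Psi(\mathcal O)\subset\Omega_K$. Define $t_0$ by $e^{\mu_Lt_0}=c_0\epsilon$, where $c_0\sup_{\mathcal O}|Z|\le1/2$. Consider the matrices

$$\Xi=\epsilon^{-1}(e^{Bt_0}Z+Z_0),\qquad Z\in\mathcal O,\quad BZ_0=0,\quad|Z_0|\le\epsilon/2.$$

They lie in the unit ball. For small $\epsilon$ they all satisfy $\epsilon\Xi\in\Omega_K$, by (5) and the openness of $\Omega_K$. Their volume is a constant times

$$\prod_{i=1}^L(\epsilon^{-1}e^{\mu_it_0})^L\asymp\epsilon^\gamma.\qquad\square$$

### 6.4 The corollaries

For Corollary 1, use the pair of Section 6.1. Give the three classes the covariance $W$ and the means

$$sB^{1/2}\sqrt2\,e_1,\qquad sB^{1/2}\big(-e_1/\sqrt2\pm\sqrt{3/2}\,e_4\big).$$

The between-class covariance is $s^2B$, and the factor $s^2$ only rescales time in (2). A spurious solution of rank 1 has zero fourth row. Under it the last two classes have the same feature distribution, so the error is at least $1/3$. The true features have covariance $I$ and three distinct means at distances proportional to $s$. Their error tends to zero as $s\to\infty$. $\square$

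For Corollary 2, note that relaxation changes the vector field by $O(\epsilon_B)$ on bounded sets. At a large fixed time $T$, the relaxed solution is therefore as close as we wish to the spurious limit. While it stays nearby, (6) gives $D'\le-cD+C\epsilon_B^2$ for the unrelaxed $D$, and $|A'|\le C(\sqrt D+\epsilon_B)$. Its displacement by time $t$ is thus at most $C\sqrt{D(T)}+C\epsilon_B(t-T)$, which proves the claim. $\square$

## 7 Conclusion

A start near the origin protects the online LDA flow for all covariance pairs only when $L=1$. For every larger $L$ there is a pair on which the failure probability tends to one. There is also an open set of pairs on which $\lfloor L/2\rfloor$ features are lost with probability at least $c\epsilon^\gamma$. Any guarantee of high-probability success for several features must therefore restrict $(B,W)$.

Our examples need a large condition number of $W$, for which we give no explicit bound, and Theorem 1 needs the tuned parameter $\tau$. They do not conflict with the experiments in [1]. The smallest condition number that permits failure remains to be found. We also do not know whether, for $L\ge3$, small initial values of (2) can lose more than $\lfloor L/2\rfloor$ features.
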